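# One Draw per Violation: A Short Proof of the Online Bounds for Relative Keys

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An and Cao state that fully conformant relative keys over $n$ features can be maintained online within a factor $\log N\cdot\log n$ of the optimum. Here $N$ is the stream length for a randomized algorithm, and the size of a known universe for a deterministic one. This note derives both bounds from one update rule and one short argument: when the key fails, draw one feature in proportion to its weight, and add the drawing probabilities to the weights. The randomized bound is in expectation, for a stream fixed in advance. The leading constant is 1 whenever $N,n\ge2$ and one of them is at least 4, and the remaining cases are settled too. The algorithms differ from the original two, for which the statements as printed are false.

## 1 INTRODUCTION

A relative key explains a prediction by a few features that determine it within a given collection of instances, the context. An and Cao [2] introduced these keys and studied how small they can be kept. Their most demanding results, Theorems 5 and 6 of [2], concern a context that grows while the key may only gain features. I take this pair as the main theorem.

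**Example 1:** Three instances arrive, all predicted differently from the instance being explained. They differ from it on features $\{1,2,3\}$, $\{2,3\}$ and $\{3\}$. An algorithm that always adds the first available feature ends with three features, although feature 3 alone suffices. □

This is online set cover. The usual proofs raise weights in large steps, select a logarithmic batch of features to keep up with each step, and, in the randomized case, repair the failures of that selection. The deterministic case needs a further argument to find a good batch.

**One draw per violation.** The simplification is to make each weight increment *a probability distribution on the features that fix the violation*. One draw from it always repairs the key, and one draw suffices to control the potential. The analysis then needs two inequalities about the same numbers, the weights of the violations, and Jensen's inequality combines them. Replacing the draw by its best outcome gives the deterministic bound.

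**Contributions.**

- Section 5 proves both online bounds at once, from first principles. For conformity $\alpha=1$, the ratio is $\log N\cdot\log n$ when $N,n\ge2$ and $\max\{N,n\}\ge4$. In the randomized case it holds in expectation over a fixed stream.
- Appendix A compares this statement with [2]. The bound holds for every pair $(N,n)$ at which any algorithm can meet it. The word "always" in [2, Theorem 5] must become "in expectation". The algorithm in [2, Theorem 6] must be changed, since its ratio can be linear in $n$.
- For completeness, Sections 3 and 4 derive the hardness and batch results of [2], with their hypotheses made explicit. Those arguments are standard, and I claim no novelty for them.

## 2 PRELIMINARY AND RELATED RESEARCH

**Basics.** Instances are tuples over the features $[n]=\{1,\dots,n\}$, and a model $M$ maps instances to predictions. The instance to be explained is $x_0$. A context $\mathbf I$ is a finite collection of instances, possibly with repetitions. For a vector $w$, write $w(S)=\sum_{i\in S}w_i$. A set $E$ *hits* $S$ if $E\cap S\ne\emptyset$. Throughout, $\log$ has base 2 and $\ln$ has base $e$.

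**Prior work.** The order of the online bounds is due to Alon, Awerbuch, Azar, Buchbinder and Naor [1]. Over a wide range of parameters it is optimal up to doubly logarithmic factors, even for randomized algorithms [8].

*(a) Deterministic algorithms.* The unweighted argument of [1] is the simplest earlier proof I know, and [2] follows it. It multiplies the weights of a violated set until their sum exceeds 1. It then shows, by repeated sampling, that some batch of $4\log m$ choices restores an exponential potential, where $m$ is the size of the universe. Two ideas below come from [1]: charging progress to the weights of an optimal solution, and summing an exponential over the sets not yet hit.

*(b) Randomized algorithms.* The usual route maintains a fractional cover, rounds it with logarithmic oversampling, and pays separately for what the rounding misses; see [4]. Closest to the rule used here is that of Berman and DasGupta [3], who select each candidate with probability equal to its weight increment. Their increments are not normalized, so they also need a repair step. Their longer analysis gives a sharper asymptotic bound. Gupta, Kehne and Levin [6] combine multiplicative weights with one sample and one repair per violation, for randomly ordered streams.

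What this note adds is the normalization of the increment and the joint proof that results. It needs no fractional cover, oversampling parameter, repair step or search for a batch. I am not aware of an earlier proof of this form.

## 3 RELATIVE KEYS AS HITTING SETS

### 3.1 Difference Sets

If $M(x)\ne M(x_0)$, the *difference set* of $x$ is
$$S_x=\{i\in[n]: x[i]\ne x_0[i]\}.$$
It is nonempty because $M$ is a function. An instance $x$ *conforms* to $E\subseteq[n]$ if $M(x)=M(x_0)$ or $E$ hits $S_x$.

For $\alpha\in(0,1]$, the set $E$ is an *$\alpha$-conformant key* if at least $\alpha|\mathbf I|$ instances of $\mathbf I$ conform to it. It is *$\rho$-bounded* if its size is at most $\rho$ times the minimum for that $\alpha$. A *key* is a 1-conformant key, that is, a set hitting all difference sets of the context.

### 3.2 Problem and Complexity

Given $\mathbf I\ni x_0$, its predictions and $\alpha$, problem MRKP asks for a smallest $\alpha$-conformant key. The next statement is the precise form of Theorems 1 and 2(1) of [2].

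**Theorem 1:** *The decision version of* MRKP *is NP-complete, even for $\alpha=1$. Unless $\mathrm P=\mathrm{NP}$, there is no $\varepsilon>0$ for which a polynomial-time algorithm finds $(1-\varepsilon)\ln|\mathbf I|$-bounded keys on all sufficiently large contexts.*

**Proof:** Conformity can be checked in polynomial time. Given sets $C_1,\dots,C_n$ with union $[u]$, take binary features, $x_0=0$ and $M=\mathrm{OR}$. For $j\in[u]$, set $x_j[i]=1$ exactly when $j\in C_i$. The keys relative to $x_0,\dots,x_u$ are exactly the covers of $[u]$.

Set cover is NP-hard [7], and for every fixed $\delta>0$ it is NP-hard to approximate within $(1-\delta)\ln u$ [5]. Both claims follow, since $\ln(u+1)/\ln u\to1$. □

As in [2], this theorem imports the hardness of set cover. Nothing below uses it.

## 4 SUCCINCT KEYS FOR A STATIC CONTEXT

**Algorithm.** Test all sets of at most two features, smallest first. If none is $\alpha$-conformant, start from $\emptyset$ and repeatedly add a feature that makes the most new instances conform, until the set is $\alpha$-conformant. This takes $O(n^2|\mathbf I|)$ time.

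**Analysis.** The next statement is Theorem 2(2) of [2], with the necessary proviso that a ratio is at least 1. Its proof is the usual greedy estimate, applied $k$ steps before the end. Slavík [9] gives a finer analysis of greedy covering.

**Theorem 2:** *For $x_0\in\mathbf I$ and any $\alpha\in(0,1]$, the output is an $\alpha$-conformant $\max\{1,\ln(\alpha|\mathbf I|)\}$-bounded key.*

**Proof:** Let $k$ be the optimum. If $k\le2$, the output is optimal. Otherwise, suppose the greedy phase takes $g\ge k$ steps. Let $d_j$ be the number of additional conforming instances needed after $j$ steps. Since $x_0$ always conforms, $d_0\le\lceil\alpha|\mathbf I|\rceil-1<\alpha|\mathbf I|$.

The $k$ optimal features together remove the whole deficit, so $d_{j+1}\le(1-1/k)d_j$. In particular, the integers $d_j$ decrease strictly to $d_g=0$. Hence
$$k\le d_{g-k}\le\alpha|\mathbf I|\,e^{-(g-k)/k}.$$
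As $k\ge3$, this gives $g/k\le\ln(\alpha|\mathbf I|)+1-\ln k\le\ln(\alpha|\mathbf I|)$. □

## 5 SUCCINCT KEYS FOR A DYNAMIC CONTEXT

### 5.1 The Monitoring Problem

Instances $x_1,x_2,\dots$ arrive with their predictions. After $x_t$, the algorithm must output a key $E_t$ relative to $x_1,\dots,x_t$. The keys must be *coherent*: $\emptyset=E_0\subseteq E_1\subseteq\cdots$. Let $k_t$ be the size of a smallest key at time $t$. As in the online theorems of [2], $\alpha=1$.

A deterministic algorithm with no further information cannot achieve a ratio below $n$ [2, Theorem 4]. Indeed, while the current key $E$ is not $[n]$, present the difference set $[n]\setminus E$. The key reaches size $n$ within $n$ arrivals. The presented sets are nested and nonempty, so one feature hits them all.

This leads to the two settings of [2].

- **(R) Randomized.** The stream is unknown to the algorithm but fixed independently of its coins. Put $N=t$.
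- **(D) Deterministic, with static features.** Arrivals come from a known universe of $m$ instances with known predictions. Put $N=m$.

### 5.2 One Algorithm for Both Settings

Let $\mathcal F$ be the family of difference sets of $x_1,\dots,x_t$ in (R), and of the universe in (D). It has at most $N$ members. Define
$$\Phi(E,w)=\sum_{T\in\mathcal F:\ T\cap E=\emptyset}e^{w(T)}.$$
In (R), $\mathcal F$ and $\Phi$ are used only in the analysis.

**ALGORITHM 1: DRAW**

Start with $E=\emptyset$ and $w_i=1/n$ for all $i$. When an instance arrives whose difference set $S$ is not hit by $E$, perform one *step*:

1. Set $p_i=w_i/w(S)$ for $i\in S$, and $p_i=0$ otherwise.
2. Set $w\leftarrow w+p$.
3. Add one feature $i\in S$ to $E$. In (R), draw $i$ from $p$. In (D), choose $i$ to minimize $\Phi(E\cup\{i\},w)$.

**Example 2:** Let $n=4$. The set $\{1,2\}$ gives $p=(\frac12,\frac12,0,0)$ and new weights $(\frac34,\frac34,\frac14,\frac14)$. Suppose feature 1 is drawn and $\{2,3\}$ arrives next. Feature 2, which fixes both violations, is then drawn with probability $\frac34$. □

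**Correctness and complexity.** Each step hits the arriving set and no feature is removed, so the outputs are coherent keys. An arrival costs $O(n)$ operations in (R) and $O(nm)$ in (D), counting operations on reals, including exponentiation, at unit cost.

### 5.3 Competitiveness

**Theorem 3 (main theorem):** *Suppose $N,n\ge2$ and $\max\{N,n\}\ge4$. The coherent keys maintained by* DRAW *satisfy*
$$\mathbb E|E_t|\le(\log t\cdot\log n)\,k_t\ \text{ in (R)},\qquad |E_t|\le(\log m\cdot\log n)\,k_t\ \text{ in (D)}.$$

**Proof:** Fix $t$ and write $k=k_t$. If $k=0$, no step occurs, so assume $k\ge1$. Let $K=|E_t|$ be the number of steps. Each step adds a new feature and hits a new member of $\mathcal F$, so $1\le K\le\min\{N,n\}$. Let $\mu_j$ be the value of $w(S)$ at the start of step $j$. Put $\kappa=\mathbb EK$; in (D) all expectations are trivial.

*(1) Few steps have small $\mu_j$.* Let $E^*$ be an optimal key. The product $\prod_{i\in E^*}(nw_i)$ starts at 1. It ends at most $(1+n^2)^k$, since each of at most $n$ steps adds at most 1 to a weight. Because $E^*$ hits $S$, step $j$ multiplies the product by at least $1+1/\mu_j\ge e^{1/(1+\mu_j)}$. Therefore
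$$\sum_{j=1}^K\frac1{1+\mu_j}\le k\ln(1+n^2).\tag{1}$$

*(2) Few steps have large $\mu_j$.* Condition on the state before a step, and draw $i$ from $p$. A set $T$ not yet hit remains so with probability $1-p(T)$, and its weight grows by $p(T)$. In expectation, its term in $\Phi$ is therefore multiplied by
$$(1-p(T))\,e^{p(T)}\le1.$$
The term $e^{\mu_j}$ of the arriving set vanishes altogether. So $\Phi$ drops by at least $e^{\mu_j}$ in expectation, and the minimizing choice in (D) does at least as well. Since $\Phi$ starts at most $eN$ and is never negative,
$$\mathbb E\sum_{j=1}^K e^{\mu_j}\le eN.\tag{2}$$

*(3) Averaging.* The map $f\mapsto\kappa^{-1}\mathbb E\sum_{j=1}^K f(\mu_j)$ is a weighted average of values of $f$. Let $\bar\mu=\kappa^{-1}\mathbb E\sum_{j=1}^K\mu_j$. Both $1/(1+\mu)$ and $e^\mu$ are convex for $\mu>0$, so Jensen's inequality turns (1) and (2) into
$$\frac{\kappa}{1+\bar\mu}\le k\ln(1+n^2),\qquad \kappa\,e^{\bar\mu}\le eN.$$
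Eliminating $\bar\mu$ gives
$$\kappa\le k\,\ln(1+n^2)\left(2+\ln\frac N\kappa\right).\tag{3}$$

This is already $O(k\log N\log n)$, and only the constant remains.

If $\kappa\ge8$, then $n\ge8$, so $\ln(1+n^2)\le2.05\ln n$. As $8>e^2$, (3) gives $\kappa\le2.05\,k\ln n\ln N\le k\log n\log N$.

If $\kappa<8$, then $\kappa\le s=\min\{N,n,8\}$. For $4\le s\le8$ we have $s\le(\log s)^2\le\log N\log n$. For $s\in\{2,3\}$ we have $s\le2\log s\le\log N\log n$. □

## 6 CONCLUSION

When the weight increment is also the distribution from which the repair is drawn, the size of the key equals the number of updates. The weights of an optimal key limit the light updates, and the exponential potential limits the heavy ones. These two facts give both online bounds for fully conformant keys. Like [2], this note proves no online ratio against the optimum for $\alpha<1$.

## APPENDIX A: COMPARISON WITH THE ORIGINAL STATEMENTS

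Theorem 3 does not depend on this appendix, which accounts for each difference from Theorems 5 and 6 of [2].

### The excluded parameters

If $N=1$ or $n=1$, the claimed ratio is 0, which is impossible once a nonempty key is needed. DRAW is optimal there, since $K\le1$. For $N,n\in\{2,3\}$, either DRAW meets the bound or no algorithm does.

- **(R), $t=2$: impossible.** Present $[n]$ and then $\{i\}$, where $i$ is chosen in advance with $\Pr[E_1=\{i\}]\le1/n$. The optimum is 1, but $\mathbb E|E_2|\ge2-1/n>\log n$.
- **(R), $t=3$: DRAW succeeds.** If $k\ge2$, use $K\le3<2\log3$. If $k=1$, the first draw is an optimal feature with probability at least $1/n$. So $\kappa\le n-1+1/n\le\log3\cdot\log n$.
- **(D), $m=2$ or $m=n=3$: DRAW succeeds.** If one feature hits all of $\mathcal F$, the first step chooses such a feature. So $K=m$ forces $k\ge2$, and in every case $K\le(m-1)k\le k\log m\log n$.
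- **(D), $m=3$, $n=2$: impossible.** With difference sets $\{1,2\},\{1\},\{2\}$, the adversary of Section 5.1 forces the ratio $2>\log3$.

### The randomized algorithm of [2]

No randomized algorithm meets the bound for every outcome of its coins. Fixing the coins and applying the adversary of Section 5.1 gives ratio $n$ at some time $t\le n$, and $n>(\log n)^2$ for $n>16$.

In expectation, the original algorithm OSRK does have ratio $O(\log t\log n)$ for $t,n\ge2$. It starts each weight at the largest power of two below $1/n$ and selects each feature with that probability. While the $r$-th difference set $S$ is not hit, it proceeds as follows. If $w(S)>\log r$, it makes an arbitrary repair. Otherwise it doubles the weights in $S$ and selects each $i\in S$ independently with probability $\min\{1,w_i\}$.

Split the cost into three parts, as in [2].

- Initialization selects at most one feature in expectation.
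- Each doubling round doubles the weight of an unselected optimal feature, and a feature of weight 1 is selected. So there are at most $k\log(2n)$ rounds, each of expected cost at most $2\log t$.
- For the $r$-th set $T$, consider its term in $\Phi$. A round with $w(S\cap T)=a$ multiplies $e^{w(T)}$ by $e^a$ and misses $T$ with probability at most $e^{-2a}$. The term is thus a nonnegative supermartingale starting at most $e$. A repair for $T$ requires it to exceed $r$, which has probability at most $e/r$ by the maximal inequality.

Hence $\mathbb E|E_t|\le1+2k\log t\log(2n)+e(1+\ln t)$. I do not claim the constant 1 for OSRK.

### The deterministic algorithm of [2]

SSRK starts with weights $1/(2n)$ and uses the potential $\Psi=\sum m^{2w(T)}$, summed over the instances of the universe whose difference sets $T$ are not yet hit. On a violation $S$, it multiplies the weights in $S$ by the least power of two that makes $w(S)>1$. It then adds features of $S$, each hitting the most remaining instances, until $\Psi$ is at most its previous value.

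Let $n\ge4$ be even, use feature values $\{0,1,2\}$, and split $[n]$ into halves $A$ and $B$. The universe has one instance with difference set $[n]$, one with $B$, and two with $\{i\}$ for each $i\in A$. Thus $m=n+2$, and initially
$$\Psi=m+m^{1/2}+n\,m^{1/n}<m^2.$$

Present $[n]$. All weights are multiplied by 4, so $w(B)=1$ and $\Psi\ge m^2$ until $B$ is hit. But every unused feature of $A$ hits more remaining instances than any feature of $B$. SSRK therefore returns $n/2+1$ features, while the optimum is 1. For $n=256$ the ratio is 129, whereas $\log m\log n<65$.

This follows the prose description of line 13 of SSRK. The displayed formula instead counts instances predicted like $x_0$. This universe has none, so that formula permits the same run.
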